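# Earnshaw's Theorem for $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** How bad a local minimum of $k$-means can be is a basic question in clustering and vector quantization. For a Gaussian on the line, local minima have been known to be global since 1964. In high dimension, to our knowledge, no comparison with the optimum was known even for Gaussian data. We prove two. (i) For the standard Gaussian, every local minimum is within a universal *additive* constant of the global minimum as soon as $d/\log d\ge\log^2k$. (ii) For a Gaussian of large effective rank, every local minimum lies asymptotically on Shannon's rate–distortion curve, at the rate given by the entropy of its cluster masses. Both results follow from the sign of the Laplacian of the objective in the position of a single center.

## 1 Introduction

Random coding and local search are the two standard ways to design a vector quantizer. Random codebooks attain the rate–distortion bound of Shannon [1]. Codebooks used in practice are instead trained by Lloyd's algorithm [2] or by gradient descent on the nonconvex $k$-means objective. In dimension one, local search finds the optimum for log-concave densities [3, 4]. In higher dimension, even a standard Gaussian has fixed points of different quality [5], and some are very poor. This leaves open whether the *local minima* are good. We answer this question for high-dimensional Gaussian data.

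Our starting point is the argument of Sansone, Ali and Sun [6] for the maximum mean discrepancy with a Coulomb kernel. That loss is harmonic in each particle away from collisions, so it has no local minimum there. This is Earnshaw's theorem from electrostatics. The $k$-means objective is not harmonic, but its Laplacian in one center is explicit: it is a bulk term minus an integral over the boundary of that center's cell. We show that a critical codebook can keep all these Laplacians nonnegative only by being nearly optimal.

Our first contribution compares local minima with the best codebook of the same size. For the standard Gaussian and $d/\log d\ge\log^2k$, every local minimum has distortion
$$d-2\log k+\log\log k+O(1),$$
and all its clusters have mass at least $c/k$. Whenever $k\to\infty$ and $\log k=o(d)$, it explains a fraction $1-o(1)$ of the optimal explained variance.

Our second contribution covers exponentially many centers and general covariances. It compares a local minimum with all quantizers of the same entropy, and shows that the gap is negligible relative to the total variance.

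Section 2 states and proves the two theorems. Section 3 discusses earlier work, Section 4 gives examples, and Section 5 concludes. Auxiliary results are proved in the appendices.

## 2 Formulation and Theoretical Analysis

Let $X\sim\gamma=N(0,\Sigma)$ on $\mathbb R^d$. We use the same letter for a measure and its density. After rotating and rescaling, $\Sigma$ is diagonal with entries $1=\lambda_1\ge\dots\ge\lambda_d=1/\kappa$. Thus $T=\operatorname{tr}\Sigma$ is the effective rank. Logarithms are natural, and $C,c$ denote positive universal constants.

A codebook $Y=(y_1,\dots,y_k)$, with $k\ge2$, has distortion
$$Q(Y)=\mathbb E\min_i|X-y_i|^2=T-2\,\mathbb E\,u(X),\qquad u=\max_i\ell_i,\quad \ell_i(x)=x\cdot y_i-\tfrac12|y_i|^2. \tag{1}$$
Let $Q_k^*$ be the minimum of $Q$. When the centers are distinct, let $V_i=\{u=\ell_i\}$ be the Voronoi cells, $m_i=\gamma(V_i)$ their masses and $F_{ij}=V_i\cap V_j$ their facets. At such codebooks $Q$ is $C^2$, and [7, 8]
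$$\nabla_{y_i}Q=2\int_{V_i}(y_i-x)\,d\gamma,\qquad 
\nabla^2_{y_i}Q=2m_i\,\mathrm{Id}-2\sum_{j\ne i}\int_{F_{ij}}\frac{(x-y_i)(x-y_i)^{\top}}{|y_i-y_j|}\,\gamma\,dS. \tag{2}$$

We call $Y$ **stable** if its centers are distinct and, for every $i$, $\nabla_{y_i}Q=0$ and $\nabla^2_{y_i}Q\succeq0$. Every local minimum is stable, because moving one of two coincident centers strictly lowers $Q$. At a stable codebook each center is the centroid of its cell, so the explained variance is
$$\Gamma:=T-Q(Y)=2\,\mathbb E\,u(X)=\sum_im_i|y_i|^2 .$$

**One cell.** Fix $i$ and drop it from the notation. Put $z=x-y$. Let $\nu$ be the law of $z$ given $X\in V$, which has mean zero, and let $r^2=\mathbb E_\nu|z|^2$. On the facet $F_{ij}$ put $a=y_j-y$. Let $\mu$ be the measure on the boundary of the cell with surface density $\nu/|a|$. We call its total mass $\omega$ the **boundary weight** of the cell.

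Let $\Pi$ be an orthogonal projection of rank $n$. By (2), nonnegativity of the Laplacian of $Q$ in $y$ along the range of $\Pi$ reads
$$\int|\Pi z|^2\,d\mu\le n. \tag{3}$$
This is the only second-order information that we use.

**Standard facts.** We rely on the following published results.

* **(F1)** Marginals of log-concave functions are log-concave [9].
* **(F2)** Let $\pi$ have a log-concave density with respect to $\gamma$. Then $\operatorname{Cov}(\pi)\preceq\Sigma$ [10]. Moreover, every law $\zeta$ has a coupling with $\pi$ such that $\mathbb E|\Sigma^{-1/2}(U-U')|^2\le2\,\mathrm{KL}(\zeta\|\pi)$ [11, 12].
* **(F3)** For the standard Gaussian, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. After rescaling coordinates, the Gaussian logarithmic Sobolev inequality [13] states that a smooth density $f$ with finite variance has differential entropy
$$h(f)\ge\frac12\sum_l\Big[\log(2\pi e\,t_l)+1-t_l\int(\partial_l\log f)^2f\Big]\quad\text{for all }t_1,\dots,t_d>0 .$$

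Since $\Sigma\preceq\mathrm{Id}$, (F2) gives, for every 1-Lipschitz $f$ and every event $A$,
$$\Big|\,\|f\|_{L^2(\pi)}-\|f\|_{L^2(\pi(\cdot|A))}\Big|\le\sqrt{2\log(1/\pi(A))}. \tag{4}$$
Applied to $\gamma(\cdot|V_i)$, it also gives
$$|y_i|^2\le2\log(1/m_i),\qquad\text{hence}\qquad\Gamma\le2\log k. \tag{5}$$

The next two lemmas hold for every cell of a stable codebook and are proved in Appendix A. The first says that a cell with large boundary weight has small radius.

**Lemma 1.** *We have $\frac12\int|a|^2d\mu=d-\mathbb E_\nu[z^\top\Sigma^{-1}z]$. If $\omega\ge1$, then every orthogonal projection $\Pi$ of rank $n\ge1$ satisfies*
$$(\mathbb E_\nu|\Pi z|^2)^{1/2}\le\sqrt{n/\omega}+\delta,\qquad\delta:=1+\sqrt{2\log(128\kappa d^3)} .$$

The second says that a cell with small boundary weight grows slowly when its constraints are relaxed. It turns local information into global information.

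**Lemma 2.** *Let $g=\max_{j\ne i}\ell_j-\ell_i$. For all $s\in\mathbb R$ and $w\in\mathbb R^d$,*
$$\gamma(\{g\le s\}+w)\le m\exp(\omega s-w\cdot\Sigma^{-1}y).$$
*Consequently, for $\beta>\omega$,*
$$\mathbb E\,e^{\beta(\ell_i-u)(X)}\le\frac{\beta m}{\beta-\omega}, \tag{6}$$
*and, if $\Sigma=\mathrm{Id}$,*
$$\mathbb E\big[e^{-y\cdot X}\mathbf 1\{g(X)\le s\}\big]\le m\,e^{\omega s-|y|^2/2}. \tag{7}$$

### 2.1 Landscape properties

**Theorem 1.** *Assume that*

1. *$\Sigma=\mathrm{Id}$;*
2. *$Y$ is a stable codebook with $k\ge2$ centers, for example a local minimum of $Q$.*

*Let $\varepsilon=1+\frac{\log^2k}{d}+\log k\,\sqrt{\frac{\log d}{d}}$. Then:*

*(a) $Q(Y)\le Q_k^*+C\varepsilon$. More precisely,*
$$2\log k-\log\log k-C\varepsilon\;\le\;d-Q(Y)\;\le\;d-Q_k^*\;\le\;2\log k-\log\log k+1 .$$

*(b) If $\log k\le cd$, every cluster has mass at least $e^{-C\varepsilon}/k$.*

*(c) For all $k$ and $d$, $\;d-Q(Y)\ge c\,(d-Q_k^*)-2$.*

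The main obstacle is that many centers might sit in tiny cells and hold each other in place. The following proposition, proved in Appendix B, excludes this.

**Proposition 1.** *There is a universal $c_0>0$ with the following property. Under the assumptions of Theorem 1, put $N=4\Gamma+8$. If $N\le c_0d$, then every cell has $\omega_i\le3/2$ and $m_i\ge e^{-N}$.*

*Proof of Theorem 1.* We first bound the optimum. For any codebook, write $y_j=|y_j|\theta_j$ with $|\theta_j|=1$. Then $2\ell_j(x)\le(x\cdot\theta_j)_+^2$. Put $t_0=2\log k-\log\log k\ge\log k$. The union bound and the Gaussian tail bound give
$$d-Q\le t_0+k\int_{t_0}^\infty\frac{e^{-t/2}}{\sqrt{2\pi t}}\,dt\le t_0+2\sqrt{\frac{\log k}{2\pi t_0}}\le t_0+1 .$$
This is the last inequality in (a). In particular $d-Q_k^*\le\min(d,5\log k)$.

Some cell has mass at most $1/k$. So Proposition 1 gives $4\Gamma+8\ge\min(c_0d,\log k)$, which proves (c).

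If $\log k>c_0d/20$, then $\varepsilon\ge c\log k$, and (a) follows from $\Gamma\ge0$. We therefore assume $\log k\le c_0d/20$. By (5), $N\le20\log k\le c_0d$, so Proposition 1 applies.

Consider the lightest cell and put $L=\log(1/m)$. Then $\log k\le L\le20\log k$. By (5), every center satisfies $|y_j|^2\le2L$, so $|y_j-y|^2\le8L$. The identity in Lemma 1 gives $d-r^2\le4L\omega\le6L$. If $\omega\ge1$, the inequality in Lemma 1 with $\Pi=\mathrm{Id}$ then gives $\omega^{-1/2}\ge1-6L/d-\delta/\sqrt d$. Since $\omega\le3/2$, in all cases
$$(\omega-1)_+\log k\le C\varepsilon. \tag{8}$$

Next we use (7). Let $S=g(X)+U$, where $U$ is uniform on $[0,1]$ and independent of $X$. Let $\varphi$ be the normal density with the mean and variance of $S$. Multiply (7) by $\varphi(s)e^{-\omega s}$ and integrate in $s$, keeping only $g(X)\le s\le g(X)+1$ on the left. This gives
$$\mathbb E\big[\varphi(S)\,e^{-y\cdot X-\omega S}\big]\le m\,e^{-|y|^2/2}.$$
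By Jensen's inequality,
$$2L+|y|^2\le2\omega\,\mathbb ES+\log(2\pi e\operatorname{Var}S).$$
Since $g\le u-\ell_i$, we have $2\,\mathbb ES\le\Gamma+|y|^2+1$. Since $|\nabla g|^2\le8L$, (F3) gives $\operatorname{Var}S\le8L+1$. Therefore
$$2L\le\Gamma+1+(\omega-1)(\Gamma+|y|^2+1)+\log\big(2\pi e(8L+1)\big).$$
Using $\Gamma+|y|^2+1\le C\log k$ and (8), we obtain
$$2L\le\Gamma+\log\log k+C\varepsilon .$$
Together with $L\ge\log k$, this proves (a). Together with $\Gamma\le t_0+1$, it proves (b). ∎

The mechanism is easiest to see when $d\ge k$. There is then a direction orthogonal to all the differences $y_j-y$, and (3) in that direction says exactly that $\omega\le1$. The neighbors press on the center, and if their total weight exceeds one, the center slips out sideways. Lemma 2 shows that a cell under so little pressure cannot be light.

Only the full Laplacian, $\Pi=\mathrm{Id}$, is used for Theorem 1. Hence at any critical codebook that violates its conclusions, $Q$ is strictly superharmonic in some center.

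### 2.2 Rate–distortion bound

Let $H=\sum_im_i\log(1/m_i)$ be the entropy of the cluster masses. This is the rate of the quantizer after entropy coding, and $e^H$ is the perplexity of the codebook. The distortion–rate function $D_\Sigma$ of $\gamma$ is given by reverse water-filling [14, Ch. 10]. That is, $D_\Sigma(R_\tau)=D_\tau$ for $0<\tau\le1$, where
$$R_\tau=\frac12\sum_l\log_+\frac{\lambda_l}{\tau},\qquad D_\tau=\sum_l\min(\lambda_l,\tau).$$
Every quantizer of entropy $H$ has distortion at least $D_\Sigma(H)$. The function $D_\Sigma$ is convex and decreasing, with slope $-2\tau$ at $R_\tau$. The next theorem shows that local minima nearly attain this bound.

**Theorem 2.** *Let $Y$ be a stable codebook for $N(0,\Sigma)$, and put $\Lambda=\log(8\kappa d\log k)$. Then*
$$D_\Sigma(H)\le Q(Y)\le D_\Sigma(H)+C\,T^{2/3}\Lambda^{1/3}.$$
*If $\Sigma=\mathrm{Id}$, then $\;d\,e^{-2H/d}\le Q(Y)\le d\,e^{-2H/d}+C\sqrt{d\Lambda}$.*

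*Proof.* Only the upper bounds need proof. Since $Q\le T$, we may assume $\Lambda\le T$. Note that $\delta\le C\sqrt\Lambda$. We may therefore also assume $\sqrt Q>\delta+\sqrt{2\Lambda}$, as otherwise $Q\le C\Lambda$.

*Step 1: almost all cells have small boundary weight.* Define $\tau_0\in(0,1)$ by
$$\sqrt{D_{\tau_0}}=\sqrt Q-\delta-\sqrt{2\Lambda}.$$
Call a cell exceptional if $\omega_i\ge1/\tau_0$. For such a cell, apply Lemma 1 to the projection on the coordinates with $\lambda_l\ge\tau_0$, and use $\operatorname{Cov}(\nu)\preceq\Sigma$ on the other coordinates. This gives $r_i\le\sqrt{D_{\tau_0}}+\delta$.

Now apply (4) to $f=\operatorname{dist}(\cdot,Y)$ and the union of the exceptional cells. It shows that their total mass is at most $e^{-\Lambda}\le1/\log k$.

Put $\tau=\tau_0\,d/(d+1)$ and $\beta=1/\tau$. Then $D_{\tau_0}\le D_\tau+1$, so
$$D_\tau\le Q\le D_\tau+C\sqrt{T\Lambda}. \tag{9}$$

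*Step 2: a soft assignment is close to the hard one.* Choose constants $\psi_i$ such that
$$p_i(x)=\frac{e^{\beta\ell_i(x)+\psi_i}}{\sum_je^{\beta\ell_j(x)+\psi_j}}\qquad\text{satisfies}\qquad\mathbb E\,p_i(X)=m_i .$$
They are obtained by minimizing $\mathbb E\log\sum_je^{\beta\ell_j+\psi_j}-\sum_jm_j\psi_j$, which is convex and is coercive modulo constants. Let $I$ be the index of the cell containing $X$, and draw $J$ from $p(X)$. Both $I$ and $J$ have law $(m_i)$. Put $\Delta=\mathbb E[u(X)-\ell_J(X)]\ge0$.

Let $f_i=1/k$ for exceptional cells and $f_i=e^{\beta(\ell_i-u)}$ for the others. By (6), $\mathbb E\sum_if_i\le d+2$. The inequalities of Gibbs and Jensen give
$$H(J|X)\le\mathbb E[-\log f_J(X)]+\mathbb E\log\sum_if_i(X)\le\beta\Delta+A,\qquad A:=1+\log(d+2). \tag{10}$$

The function $-\log p_i(x)-\beta(u-\ell_i)(x)$ is the sum of a function of $x$ and a function of $i$. It therefore has the same mean under $(X,I)$ and $(X,J)$. Since $u(X)=\ell_I(X)$,
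$$\mathbb E[-\log p_I(X)]=H(J|X)-\beta\Delta\le A .$$
The left side equals $\sum_im_i\,\mathrm{KL}(\gamma(\cdot|V_i)\,\|\,\pi_i)$, where $\pi_i=p_i\gamma/m_i$ is the law of $X$ given $J=i$. Each $p_i$ is log-concave. If $\tilde y_i$ is the mean of $\pi_i$, (F2) yields
$$\sum_le_l\le2A,\qquad e_l:=\frac1{\lambda_l}\sum_im_i(y_{il}-\tilde y_{il})^2 .$$

Write $W=y_J$, $s_l=\mathbb EW_l^2$ and $q_l=\mathbb EX_lW_l=\sum_im_iy_{il}\tilde y_{il}$. The centers are centroids, so $s_l\le\lambda_l$. By Cauchy–Schwarz,
$$s_l-q_l\le\sqrt{s_l\lambda_le_l},\qquad\Delta=\sum_l(s_l-q_l)\le\sqrt{2AT}. \tag{11}$$

*Step 3: the information carried by the soft assignment.* Let $v_l=\mathbb E\operatorname{Var}(W_l|X)$. We have $\partial_l\,\mathbb E[W_l|X=x]=\beta\operatorname{Var}(W_l|X=x)$. Gaussian integration by parts gives
$$q_l=\beta\lambda_lv_l. \tag{12}$$
Moreover,
$$\partial_l\log\pi_J(X)=\beta\big(W_l-\mathbb E[W_l|X]\big)-X_l/\lambda_l .$$
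The two terms are orthogonal, so the mean square is $\beta^2v_l+1/\lambda_l=(1+\beta q_l)/\lambda_l$. Apply (F3) to each $\pi_i$ with $t_l=\lambda_l/(1+\beta q_l)$, and average over $i$. We obtain
$$H-H(J|X)=h(X)-h(X|J)\le\frac12\sum_l\log(1+\beta q_l). \tag{13}$$

*Step 4: water-filling.* Put $\xi_l=\big(q_l-(\lambda_l-\tau)_+\big)_+$. We claim that $\xi_l\le\lambda_l(2e_l)^{1/3}$.

Predicting $W_l$ linearly from $X_l$ shows that $v_l\le s_l-q_l^2/\lambda_l$. By (12) and (11),
$$q_l(q_l+\tau-\lambda_l)\le\lambda_l(s_l-q_l)\le\lambda_l\sqrt{s_l\lambda_le_l}.$$
Suppose that $\xi_l>0$. Then both factors on the left are at least $\xi_l$, and there are two cases.

* If $s_l\le2q_l$, dividing by $\sqrt{q_l}$ gives $\xi_l^3\le2\lambda_l^3e_l$.
* If $s_l>2q_l$, then (11) gives $s_l\le4\lambda_le_l$. Hence $\xi_l\le s_l/2\le\frac12\lambda_l\min(1,4e_l)\le\lambda_l(2e_l)^{1/3}$.

This proves the claim. By Hölder's inequality, $\sum_l\xi_l\le T^{2/3}(4A)^{1/3}$.

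Since $\log(1+\beta q_l)\le\log_+(\lambda_l/\tau)+\beta\xi_l$, combining (10), (11) and (13) gives
$$2\tau(H-R_\tau)\le T^{2/3}(4A)^{1/3}+2A+2\sqrt{2AT}. \tag{14}$$
Convexity gives $D_\Sigma(H)\ge D_\tau-2\tau(H-R_\tau)$. The first bound now follows from (9) and $A\le C\Lambda\le CT$.

If $\Sigma=\mathrm{Id}$, then $\sum_lq_l\le\sum_ls_l=d-Q\le d(1-\tau)$. By concavity, the right side of (13) is at most $R_\tau$. The first term on the right of (14) is then absent, which proves the second bound. ∎

The error is $o(T)$ whenever $T\gg\log(\kappa d\log k)$. For the standard Gaussian this allows any $k$ with $\log\log k=o(d)$. The theorem also gives a certificate: a local minimum with $H=\log k-o(T)$ is then globally optimal up to $o(T)$.

In general, every local minimum becomes a nearly global one once its light clusters are deleted.

**Corollary 1.** *Let $Y$ be stable, and let $Y'$ consist of the $k'$ centers with $m_i\ge e^{-(1+1/T)H}$. Then*
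$$Q(Y')\le Q(Y)+CT^{2/3}\qquad\text{and}\qquad Q(Y')\le Q_{k'}^*+CT^{2/3}\Lambda^{1/3}.$$

*Proof.* By Markov's inequality, the retained cells have total mass at least $1/(T+1)$. On these cells, the distances to $Y$ and to $Y'$ agree. Two applications of (4) give $\sqrt{Q(Y')}\le\sqrt{Q(Y)}+2\sqrt{2\log(T+1)}$, which implies the first bound. Since $\log k'\le(1+1/T)H$, convexity and $D_\Sigma(0)=T$ give
$$Q_{k'}^*\ge D_\Sigma(\log k')\ge D_\Sigma(H)-1 .$$
Theorem 2 then gives the second bound. ∎

These guarantees carry over to gradient descent, as shown in Appendix C.

**Corollary 2.** *Fix a step size $0<\eta<1/2$. For almost every initial codebook, if gradient descent on $Q$ converges, then its limit is stable.*

The scope of the results has three limits. They concern the population objective for Gaussian data. They are high-dimensional, and do not address fixed $d$ with $k\to\infty$. Finally, when $k=e^{Rd}$ for a fixed $R>0$, we prove asymptotic optimality at the rate $H$, but we do not prove that $H=\log k-o(d)$. In that regime, Theorem 1 bounds the gap to $Q_k^*$ for the standard Gaussian by $CR^2+o(1)$ per coordinate.

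## 3 Related Work

The classical results on locally optimal quantizers are one-dimensional. Fleischer [3] and Kieffer [4] proved uniqueness under log-concavity assumptions, and Gray and Karnin [5] showed that uniqueness fails for Gaussian vectors. For general data, Lloyd's algorithm can stop arbitrarily far from the optimum [15]. Portales, Cazelles and Pauwels [16] prove convergence of its iterates to a critical point for a large class of compactly supported densities, without bounding the distortion of the limit.

Two lines of work are closest to ours. Qian, Zhang and Chen [17] study local minima of population $k$-means for separated mixtures, by perturbing the centers and analyzing the Voronoi boundaries. They describe how centers are shared among components, which does not determine how well one component is quantized. Mérigot, Santambrogio and Sarrazin [18] draw attention to the gap between the many bad critical points of quantization objectives and the good behavior seen in practice. For the variant with equal cluster masses on a compact domain, they obtain distortion $O(k^{-1/d})$ after one step from a well-separated start, with a dimension-dependent constant. Our results allow free masses, need no assumption on the initialization, and match the optimum to leading order.

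We take the idea of testing a particle objective with its one-particle Laplacian from Sansone, Ali and Sun [6]. Panigrahy, Rahimi, Sachdeva and Zhang [19] use Earnshaw's theorem for neural networks with specially designed activations. In both works the objective is designed to be harmonic or nearly so, whereas we keep the ordinary $k$-means objective.

Several ingredients also have precedents. The Hessian (2) is due to Pollard [7]. Condition (3) is a counterpart, for hard assignments, of the critical-temperature condition in Rose's deterministic annealing [20], with $1/\omega$ as the temperature. The soft assignment in Theorem 2 is an entropic optimal transport plan. Related inequalities between Gaussian transport and mutual information appear in [21]. Inequality (17) below is a variant of Fradelizi's bound [22].

## 4 Examples

We give three closed-form examples for $\Sigma=\mathrm{Id}$. All are fixed points of Lloyd's algorithm. The first two show that neither theorem holds for arbitrary critical points.

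**Centers on a line.** Place the optimal scalar quantizer on a coordinate axis. It explains less than one unit of variance for every $k$. By Theorem 1, a local minimum in sufficiently high dimension explains about $2\log k$.

**The hypercube.** Take the $2^d$ centers $\{\pm\sqrt{2/\pi}\}^d$. Then $H=d\log2$ and $Q=(1-2/\pi)d\approx0.363\,d$, whereas $D_\Sigma(H)=d/4$. Each of the $d$ facets of a cell has $\mu$-mass $1/2$. Condition (3) with $\Pi=\mathrm{Id}$ becomes
$$\frac2\pi+(d-1)\Big(1-\frac2\pi\Big)\le2 .$$
This fails exactly when $d\ge5$, so sign quantization is then a saddle point.

**The regular simplex.** Take a centered regular simplex, scaled so that its vertices are the centroids of their cells. Symmetry and the identity $\int a\,d\mu=-y$ from Appendix A give $\omega=1-1/k$. This codebook lies just inside the threshold $\omega\le1$.

## 5 Conclusions

An Earnshaw-type argument controls all local minima of $k$-means for high-dimensional Gaussian data. We have shown that (i) for the standard Gaussian with subexponentially many centers they are asymptotically global, and (ii) for general covariances of large effective rank they asymptotically attain Shannon's bound at their own entropy. It remains open whether, at a positive rate, a local minimum can leave all but an exponentially small fraction of its centers idle.

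## A Properties of a stable cell

*Proof of Lemma 1.* Write $a_j=y_j-y$. In the variable $z$, the cell is
$$K=\{z:\ a_j\cdot z\le|a_j|^2/2\ \text{ for all }j\ne i\},$$
with outer normal $a/|a|$. For a Lipschitz vector field $v$, the divergence theorem gives
$$\int v\cdot a\,d\mu=\mathbb E_\nu\big[\operatorname{div}v-v\cdot\Sigma^{-1}(z+y)\big]. \tag{15}$$
Taking $v$ constant, and then $v=z$, we get
$$\int a\,d\mu=-\Sigma^{-1}y,\qquad\frac12\int|a|^2d\mu=d-\mathbb E_\nu[z^\top\Sigma^{-1}z]\le d. \tag{16}$$
This proves the identity. It also gives $|\Sigma^{-1}y|\le\int|a|\,d\mu\le\sqrt{2d\omega}$ and, for every fixed $z_0\in K$,
$$-z_0\cdot\Sigma^{-1}y=\int z_0\cdot a\,d\mu\le d. \tag{17}$$

Assume now that $\omega\ge1$. We first show that no other center is very close to $y$. Let $\theta$ be a unit vector. Apply (15) to $v=\phi(\theta\cdot z)\theta$ with $0\le\phi\le1$. Using $\operatorname{Cov}(\nu)\preceq\Sigma$, we obtain
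$$\mathbb E_\nu\phi'(\theta\cdot z)\le2\sqrt{2d\omega}+\sqrt\kappa\le M:=4\sqrt{\kappa d\omega}.$$
Letting $\phi$ rise linearly from $0$ to $1$ on an arbitrary interval shows that the density of $\theta\cdot z$ is at most $M$. For $\theta=a_j/|a_j|$, the variable $|a_j|/2-\theta\cdot z$ is nonnegative and has density at most $M$. Its mean is therefore at least $1/(2M)$, so $|a_j|\ge1/M$.

Let $B=\{|\Pi z|^2\le(n+1)/\omega\}$. By (3) and Markov's inequality, $\mu(B)\ge\omega/(n+1)\ge\omega/(2d)$.

To transfer this to $\nu$, use (15) with $v=f(|\Pi z|)\,z$, where $f\ge0$ is bounded, Lipschitz and nonincreasing. This field and its derivative grow at most linearly, so (15) still applies. We have $\operatorname{div}v\le d\cdot f$, and (17) gives
$$\frac12\int f|a|^2d\mu\le2d\,\mathbb E_\nu f .$$
Letting $f(|\Pi z|)$ decrease to the indicator of $B$, we obtain
$$\nu(B)\ge\frac{\mu(B)}{4dM^2}\ge\frac1{128\kappa d^3}.$$
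Finally, apply (4) on the cell to the function $|\Pi z|$ and the event $B$, and use $\sqrt{(n+1)/\omega}\le\sqrt{n/\omega}+1$. ∎

*Proof of Lemma 2.* Since $g$ is convex, $\mathbf 1\{g(x)\le s\}\,\gamma(x+w)$ is log-concave in $(x,s,w)$. By (F1),
$$\Phi(s,w)=\log\gamma(\{g\le s\}+w)$$
is concave. It is finite near the origin, where it equals $\log m$.

As $s$ varies, the facet $F_{ij}$ moves with normal speed $1/|a_j|$, and the bounding hyperplanes at $s=0$ are distinct. The coarea formula thus gives $\partial_s\Phi(0,0)=\omega$. Also $\nabla_w\Phi(0,0)=-\Sigma^{-1}y$, because $y$ is the centroid. A concave function lies below its tangent plane, which proves the first claim.

Since $u-\ell_i=g_+$, taking $w=0$ and integrating against $\beta e^{-\beta s}$ over $s\ge0$ gives (6). Taking $w=y$ and using $\gamma(x+y)=\gamma(x)e^{-y\cdot x-|y|^2/2}$ gives (7). ∎

## B Exclusion of cells with large boundary weight

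*Proof of Proposition 1.* Call a cell, or its center, *good* if $\omega_i\le3/2$, and *bad* otherwise. We write $o(1)$ for quantities that tend to zero uniformly as $c_0\to0$. Since $8\le N\le c_0d$, both $N/d$ and $\delta^2/d$ are $o(1)$.

*Step 1: good cells are heavy.* For a good cell, integrate (7) against $\beta e^{-\beta s}$ over $s\ge0$, with $\beta=7/4$. This gives
$$\mathbb E\,e^{-y\cdot X-\beta(u-\ell_i)(X)}\le7m\,e^{-|y|^2/2}.$$
Put $L=\log(1/m)$. Jensen's inequality and (5) give
$$L\le\log7+\tfrac78\Gamma+\tfrac38|y|^2\le\log7+\tfrac78\Gamma+\tfrac34L .$$
Hence $L\le N$. In particular there are at most $e^N$ good centers, all of norm at most $\sqrt{2N}$. It remains to show that there are no bad cells.

*Step 2: the bad region is close to the good centers.* Suppose that the union $\Omega$ of the bad cells is nonempty. By Lemma 1, every bad cell has $r_i\le\sqrt{2d/3}+\delta$. On the other hand, $Q=d-\Gamma=(1-o(1))d$. So (4) gives $\gamma(\Omega)\le1/2$ for small $c_0$, and good cells exist.

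Let $\rho(x)$ be the distance to the nearest good center. The function $f=\rho-\operatorname{dist}(\cdot,Y)$ is 2-Lipschitz and vanishes outside $\Omega$. Thus $(\mathbb Ef)^2\le\frac12\mathbb Ef^2$, and (F3) gives $\mathbb Ef^2\le2\operatorname{Var}f\le8\gamma(\Omega)$. Consequently,
$$\mathbb E[\rho^2\mid\Omega]\le\big(\sqrt{2d/3}+\delta+3\big)^2=\big(\tfrac23+o(1)\big)d. \tag{18}$$

*Step 3: a vector field.* We construct a field whose divergence is almost $d$ and whose flux out of $\Omega$ is controlled by (3).

For $w\in\mathbb R^d$ and $t>0$, let $p_j\propto e^{-|w-y_j|^2/(2t)}$ be a probability vector on the good centers, and put $\bar y(w,t)=\sum_jp_jy_j$. The map $\bar y(\cdot,t)$ is the gradient of a convex function, with Jacobian $B=\operatorname{Cov}_p(y_j)/t$. Define $v(x)$ by
$$v=x-\bar y\big(x+v,\,t(x)\big),\qquad t(x)=\frac{\rho(x)^2}{40N}.$$
The solution exists and is unique, because $v\mapsto v+\bar y(x+v,t)$ is the gradient of a strongly convex function. The function $\rho$ is bounded away from zero near $\Omega$, so $v$ is locally Lipschitz there by the implicit function theorem.

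Write $z_j=x-y_j$. Then $v=\sum_jp_jz_j$ and $p_j\propto\exp\big(-(v\cdot z_j+\frac12|z_j|^2)/t\big)$. Under a Gibbs distribution on at most $e^N$ points, the mean energy exceeds the minimum by at most $tN$. So, for any nearest good center $y_b$,
$$|v|^2+\frac12\sum_jp_j|z_j|^2\le v\cdot z_b+\frac{\rho^2}2+\frac{\rho^2}{40}.$$
Since $|z_j|\ge\rho=|z_b|$ and $|v|\rho-|v|^2\le\rho^2/4$, it follows that
$$v\cdot z_b\ge|v|^2-\frac{\rho^2}{40},\qquad|v|\le\frac{41}{40}\rho,\qquad\sum_jp_j|z_j|^2\le2\rho^2. \tag{19}$$
In particular, $\operatorname{tr}B\le80N$.

Differentiating the equation for $v$ gives, almost everywhere,
$$(\mathrm{Id}+B)\,Dv=\mathrm{Id}-B-\partial_t\bar y\,(\nabla t)^\top .$$
Here $|\nabla t|/t\le2/\rho$ and $t\,\partial_t\bar y=-\operatorname{Cov}_p(y_j,\log p_j)$. Under $p$, the event $-\log p_j>N+s$ has probability at most $e^{-s}$, so $\|\log p_j\|_{L^2(p)}\le N+2$. By (19), $|\partial_t\bar y|\,|\nabla t|\le2\sqrt2\,(N+2)\le4N$. Hence $Dv$ is bounded, and
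$$\operatorname{div}v\ge d-2\operatorname{tr}B-4N\ge d-164N. \tag{20}$$

*Step 4: the flux out of $\Omega$.* The boundary of $\Omega$ consists of the facets $F_{ib}$ with $i$ bad and $b$ good. On such a facet, $y_b$ is a nearest good center and $|x-y_i|=\rho$. By (19),
$$v\cdot(y_b-y_i)=v\cdot(x-y_i)-v\cdot z_b\le|v|\rho-|v|^2+\frac{\rho^2}{40}\le\frac{11}{40}|x-y_i|^2 .$$
The divergence theorem and (3) therefore give
$$\int_\Omega(\operatorname{div}v-x\cdot v)\,d\gamma\le\frac{11}{40}\sum_{i\text{ bad}}m_i\int|z|^2d\mu_i\le\frac{11}{40}\,d\,\gamma(\Omega).$$

On the other hand, $x\cdot v\le\frac{41}{40}\rho(\rho+\sqrt{2N})$. By (18) and (20), the same integral is at least
$$\Big(1-\frac{41}{60}-o(1)\Big)d\,\gamma(\Omega).$$
Since $19/60>11/40$, this is a contradiction when $c_0$ is small. ∎

## C Limits of gradient descent

*Proof of Corollary 2.* A step of size $\eta<1/2$ moves each center part of the way to its centroid. Each center stays in the interior of its cell, so the update is a $C^1$ self-map of the open set of codebooks with distinct centers.

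The function $Q-\sum_i|y_i|^2$ is an average of minima of concave functions. Hence $\nabla^2Q\preceq2\,\mathrm{Id}$, and the Jacobian $\mathrm{Id}-\eta\nabla^2Q$ of the update is nonsingular. For a $C^1$ self-map of a manifold with nonsingular Jacobian, almost no orbit converges to a fixed point at which the Jacobian has an eigenvalue of modulus greater than one [23]. So, for almost every start, a limit with distinct centers is stable.

It remains to exclude collisions in the limit. Along a convergent orbit the gradient tends to zero. If several centers tend to the same point, their cells have total mass bounded below. Along a subsequence, one of them, say $V_i$, has mass bounded below. This cell lies in a half-space whose boundary is at vanishing distance from $y_i$. The one-dimensional marginals of $\gamma$ have uniformly bounded densities, so the centroid of $V_i$ stays at a fixed positive depth in that half-space. By (2), $\nabla_{y_i}Q$ does not tend to zero, which is a contradiction. ∎
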